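\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\a{{\mathbf{a}}}\def\u{{\mathbf{u}}}
\def\A{{\mathbf{A}}}\def\B{{\mathbf{B}}}\def\D{{\mathbf{D}}}\def\F{{\mathbf{F}}}
\def\G{{\mathbf{G}}}\def\H{{\mathbf{H}}}\def\I{{\mathbf{I}}}\def\M{{\mathbf{M}}}
\def\N{{\mathbf{N}}}\def\P{{\mathbf{P}}}\def\Q{{\mathbf{Q}}}\def\R{{\mathbf{R}}}
\def\S{{\mathbf{S}}}\def\U{{\mathbf{U}}}\def\V{{\mathbf{V}}}\def\W{{\mathbf{W}}}
\def\X{{\mathbf{X}}}\def\Y{{\mathbf{Y}}}\def\Z{{\mathbf{Z}}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mbS}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\grad}{\widehat{\nabla}}
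\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tail}{tail}

\title{On the Statistical Limits of Stochastic Gradient Descent with Low-Rank Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected Stochastic Gradient Descent (SGD) on a trace-constrained relaxation is cheap as long as its iterates have low rank. Garber (COLT 2020) proved that they do, given an eigen-gap, a warm start and mini-batches. We show that on noisy matrix completion, phase retrieval and matrix sensing this property has a price which no sharper analysis can remove: \emph{SGD with exact low-rank projections is, up to constants, no more accurate than an estimator that sees a single mini-batch}. Consider an $n\times n$ matrix of rank $r$, noise level $\sigma$ and batch size $L\geq nr$. If even $1\%$ of the iterates have rank at most $0.99n$, then the squared estimation error remains $\Omega(\sigma^2nr/L)$, provided the signal itself is this large. This holds for every trace bound and initialization, however long the method runs. On a fixed data set, statistically optimal accuracy with low-rank iterates requires batches as large as a constant fraction of the data. For Gaussian sensing we find the exact threshold: the best error compatible with low-rank iterates is that of an oracle least-squares estimator given \emph{half} a mini-batch.
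\end{abstract}

\section{Introduction}

Matrix completion, phase retrieval and matrix sensing all ask to estimate a low-rank matrix from noisy linear measurements. All three are commonly relaxed to a convex problem
\begin{equation}\label{eq:prob}
\min_{\X\in\tau\mS_n}f(\X),\qquad \mS_n:=\{\X\in\mbS^n~|~\X\succeq0,~\trace\X=1\},
\end{equation}
where $\mbS^n$ is the space of real symmetric $n\times n$ matrices, $f$ is a least-squares loss, and the trace bound $\tau>0$ is chosen by the user. We write $\A\bullet\B=\trace(\A\B)$ and $\lambda_1(\cdot)\geq\dots\geq\lambda_n(\cdot)$ for eigenvalues. The spectral, Frobenius and nuclear norms are $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ and $\Vert\cdot\Vert_*$.

The expensive part of a projected gradient step for Problem \eqref{eq:prob} is the projection, whose form is well known (see Lemma 1 in \cite{Garber20}).

\begin{lemma}\label{lem:proj}
Let $[\cdot]_+$ set the negative eigenvalues of a matrix to zero. For every $\Y\in\mbS^n$ we have $\Pi_{\tau\mS_n}[\Y]=[\Y-\lambda\I]_+$, where $\lambda$ is the unique scalar for which this matrix has trace $\tau$.
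\end{lemma}

A projection of rank $k$ thus needs only $k$ leading eigenvectors. Garber \cite{Garber20} showed that SGD can benefit from this. Suppose that a minimizer $\X^*$ of rank $r$ has an eigen-gap $\delta=\lambda_{n-r}(\nabla f(\X^*))-\lambda_n(\nabla f(\X^*))>0$. Then, from a warm start and with mini-batches that grow only logarithmically in the horizon $T$, with probability $1/2$ all iterates have rank at most $r$ and the optimization error is $O(\log T/\sqrt T)$.

The need for mini-batches is raised in \cite{Garber20} as a limitation of the analysis. One could hope to use much smaller batches, perhaps in exchange for a larger SVD rank or for occasional expensive steps. We determine how much such improvements can achieve on the recovery problems themselves. The obstruction is that the trace bound which creates the eigen-gap also biases the solution. Low-rank iterates require this bias to dominate the noise of \emph{one} mini-batch, and further iterations do not reduce it.

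Our model is the following. The unknown matrix $\M\in\mS_n$ has rank $r$, and $\theta:=\lambda_r(\M)$. A measurement is a pair $(\A,y)$ with $y=\A\bullet\M+\sigma\xi$, where $\sigma>0$ and $\xi\sim N(0,1)$ is independent of the random matrix $\A\in\mbS^n$.\footnote{Theorems \ref{thm:main} and \ref{thm:finiteT} hold with the same proofs if $\xi$ is a random sign. For matrix completion the stochastic gradients are then bounded, as assumed in \cite{Garber20}.}

\begin{assumption}\label{ass:iso}
There is $K\geq1$ such that for all $\X\in\mbS^n$,
\[
\E(\A\bullet\X)^2=\Vert\X\Vert_F^2,\qquad \E\big[\Vert\A\Vert_F^2(\A\bullet\X)^2\big]\leq Kn^2\Vert\X\Vert_F^2 .
\]
\end{assumption}

Let $d=n(n+1)/2$. Summing over an orthonormal basis of $\mbS^n$ gives $\E\Vert\A\Vert_F^2=d$ and $\E\Vert\A\Vert_F^4\leq Kn^4$. The assumption holds with a universal $K$ in three standard models (in the first and third by the equivalence of moments of Gaussian polynomials):
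\begin{itemize}
\item \textit{matrix sensing}: $\A$ is a standard Gaussian vector of $(\mbS^n,\bullet)$;
\item \textit{matrix completion}: $\A/\sqrt d$ is uniform over the standard orthonormal basis of $\mbS^n$;
\item \textit{phase retrieval}, centered and of any rank: $\A=(\a\a^\top-\I)/\sqrt2$ with $\a\sim N(0,\I)$.
\end{itemize}

In the \textit{streaming setting} every measurement is fresh, and
\[
f(\X)=\tfrac12\E(\A\bullet\X-y)^2=\tfrac12\Vert\X-\M\Vert_F^2+\tfrac12\sigma^2.
\]
In the \textit{finite-sum setting}, $m$ independent measurements are drawn once, the objective is $f(\X)=\frac1{2m}\sum_{i=1}^m(\A_i\bullet\X-y_i)^2$, and the algorithm samples from the data uniformly with replacement. In both settings we study Algorithm \ref{alg:sgd}, the method of \cite{Garber20}.

\begin{algorithm}
\caption{Mini-batch SGD with exact projections}\label{alg:sgd}
\begin{algorithmic}[1]
\STATE input: $\X_1\in\tau\mS_n$, batch size $L$, horizon $T$, step sizes $\eta_t>0$
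\FOR{$t=1,\dots,T-1$}
\STATE sample $L$ measurements and let $\grad_t$ be the mean of $(\A\bullet\X_t-y)\A$ over them
\STATE $\X_{t+1}\gets\Pi_{\tau\mS_n}[\X_t-\eta_t\grad_t]$
\ENDFOR
\STATE return $\bar\X$, chosen uniformly at random from $\X_1,\dots,\X_T$
\end{algorithmic}
\end{algorithm}

A \textit{convergent tuning} assigns to each $T$ an arbitrary initial point and a fixed step size $\eta$, such that $\eta\to0$ and $\eta T\to\infty$. The step size $\eta\propto1/(\sqrt T\log T)$ of \cite{Garber20} is an example. For a fixed batch size and a convergent tuning, the long-run fraction of iterates of rank at most $k$ is
\[
p(k):=\limsup_{T\to\infty}\Pr\big(\rank(\bar\X)\leq k\big).
\]
We use two scales:
\[
s_L:=\sigma\sqrt{\frac n{n+L}},\qquad e_L:=\sigma\sqrt{\frac{nr}{nr+L}}\leq\min\{\sigma,\sqrt r\,s_L\}.
\]
For $L\geq nr$, both $rs_L^2$ and $e_L^2$ are of order $\sigma^2nr/L$. This is the familiar optimal rate for estimating $\M$ from $L$ measurements in total \cite{CandesPlan11,Chen20}.

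\begin{theorem}[single-batch barrier]\label{thm:main}
Consider the streaming setting under Assumption \ref{ass:iso}, with any $\tau>0$, any $L\geq1$ and any convergent tuning. Let $\alpha\in[2/n,1)$ and suppose that $p:=p((1-\alpha)n)>0$. Then the minimizer of Problem \eqref{eq:prob} is
\[
\X^*=[\M-\lambda\I]_+\qquad\text{with}\qquad\lambda\geq\frac{p\,\alpha^3}{15\sqrt K}\,s_L .
\]
Every feasible $\X$, and in particular every iterate and every average of iterates, satisfies
\[
\Vert\X-\M\Vert_F^2\geq\sum_{i=1}^r\min\{\lambda_i(\M),\lambda\}^2 .
\]
\end{theorem}

The components of $\M$ with eigenvalue below $\lambda$ are absent from $\X^*$, so the loss cannot in general be repaired by rescaling the eigenvalues of the solution.

Theorem \ref{thm:main} leaves open the possibility of starting very close to $\M$ and taking steps so small that the bias never builds up. Our second result excludes this. It applies at a polynomial horizon and puts no lower bound on the step sizes.

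\begin{theorem}[finite horizon]\label{thm:finiteT}
Consider the streaming setting under Assumption \ref{ass:iso}. Let $\alpha\in[2/n,1)$, set $G_L:=\sigma n/\sqrt L$, and suppose that $e_L\leq\theta\sqrt r$. There is $c>0$, depending only on $\alpha$ and $K$, for which the following holds. Take any $\tau$, any $\X_1$, any non-increasing step sizes and any $T\geq c^{-1}(n/r)^2(1+nr/L)$. Suppose that
\begin{equation}\label{eq:cap}
\eta_1G_L^2\leq c\,\theta\sqrt r\,e_L\qquad\text{or}\qquad G_L\leq\theta\sqrt r .
\end{equation}
If $\Pr(\rank(\bar\X)\leq(1-\alpha)n)\geq\alpha$, then $\E\Vert\bar\X-\M\Vert_F^2\geq c^2e_L^2$.
\end{theorem}

The choice $\tau=1$, $\X_1=\M$ is allowed. The first condition in \eqref{eq:cap} holds whenever $\eta_1G_L^2$, the noise term in the usual SGD guarantee, is at most $ce_L^2$. The second holds at low noise levels and does not involve the step sizes.

Next we turn to a fixed data set. Let $\Vert\X\Vert_m^2:=\frac1m\sum_i(\A_i\bullet\X)^2$. We set $\err(\X):=\Vert\X-\M\Vert_F$ if $\tau\leq1$. If $\tau>1$, where the relaxation may overfit, we use the in-sample error $\err(\X):=\Vert\X-\M\Vert_m$.

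\begin{theorem}[fixed data set]\label{thm:data}
There are universal constants $c_0,C>0$ with the following property. Consider the finite-sum setting for sensing, completion or phase retrieval, with $n\geq C$, $m\geq n\log^2n$ and $\max\{\sigma^2,\Vert\M\Vert_F^2\}\leq2/r$. With probability at least $0.9$ over the data, simultaneously for all $\tau$, all $L$, all convergent tunings and all minimizers $\X^*$,
\[
p(c_0n)\leq C\,\frac{\err(\X^*)+\sigma\sqrt{nr/m}}{e_L}.
\]
\end{theorem}

Substituting the definition of $e_L$ gives a lower bound on the batch size.

\begin{corollary}[batch size]
On the event of Theorem \ref{thm:data}, suppose that $\err(\X^*)\leq C'\sigma\sqrt{nr/m}$ for some $C'\geq1$. Then $p(c_0n)\leq2CC'\sqrt{(L+nr)/m}$. In particular, $p(c_0n)\geq1/2$ requires $L\geq m/(4CC')^2-nr$.
\end{corollary}

Thus, when $m\gg nr$ and the trace bound is statistically optimal, a mini-batch that keeps the projections low-rank is within a constant factor of a full pass over the data.

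Finally, for sensing we show that the barrier is attained, and we find its constant. Let $\P_\M$ be the projector onto the range of $\M$, and let $\tau=1-r\delta$ with $0<\delta<\theta$. In the streaming setting $\X^*=\M-\delta\P_\M$. This solution has rank $r$, eigen-gap $\delta$ and squared error $r\delta^2$.

\begin{theorem}[exact threshold]\label{thm:sharp}
Consider streaming matrix sensing with $\tau=1-r\delta$, $0<\delta<\theta$, and let
\[
L_c:=2nr+2n\sigma^2/\delta^2 .
\]
For each $\epsilon\in(0,1)$ there is $c=c(\epsilon)>0$ such that, if $r\leq cn$, then for every convergent tuning:
\begin{enumerate}
\item if $L\leq(1-\epsilon)L_c$, then $p(cn)\leq1-\epsilon/4$;
\item if $L\geq(1+\epsilon)L_c$, then $\liminf_{T\to\infty}\Pr(\rank(\bar\X)=r)\geq1-e^{-cn}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The expected rank drops from $\Omega(n)$ to $r+o(1)$ as $L$ crosses $L_c$. At $L=L_c$ the squared error is
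\[
r\delta^2=\frac{\sigma^2nr}{L/2-nr}.
\]
Least squares with $N$ Gaussian measurements in a known subspace of dimension $D$ has risk $\sigma^2D/(N-D-1)$. The tangent space of the rank-$r$ matrices at $\M$ has dimension $D=(1-o(1))nr$ when $r=o(n)$. The best accuracy of SGD with low-rank iterates therefore matches that of an oracle which knows this space and sees $(1+o(1))L/2$ measurements.
\end{remark}

\subsection{Related work}

The closest work is \cite{Garber20}, which builds on the local analysis in \cite{Garber19}. Sufficient batch sizes for low-rank steps are also known for streaming PCA \cite{AroraMarinov19} and for matrix exponentiated gradient \cite{GarberKaplan20}. The difficulty of predicting the rank of the iterates was already pointed out in \cite{Arora13}. These guarantees take the optimization problem and its gap as given, and do not ask what the gap costs in estimation error.

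It is well known that proximal SGD can fail to identify the active manifold \cite{Xiao10,Poon18,DuchiRuan21}, and that large batches can restore identification \cite{QinLiang25}. The counterexamples show that the iterates keep leaving the optimal manifold. This alone would be harmless here, since iterates of rank $2r$ are almost as cheap as iterates of rank $r$. We are not aware of an earlier result that forces rank proportional to $n$ in the standard recovery models, that ties this to the attainable accuracy, or that locates the threshold.

The principle that a convex penalty strong enough to suppress the noise causes a proportional bias is classical, and Bellec \cite{Bellec18} gives general lower bounds of this kind. The noise there is that of the whole sample, which is compatible with low rank and optimal accuracy. Indeed, McRae \cite{McRae24} shows under restricted isometry that the penalized estimator has low rank at the optimal penalty level, and that full-gradient low-rank steps compute it. Our results show that for SGD the relevant noise is that of a single batch.

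Two of our tools are borrowed. The trace identity behind Lemma \ref{lem:mu} is a matrix analogue of the balance between drift and reflection in Lindley's recursion \cite{Lindley52}, and Lemma \ref{lem:moment} is Littlewood's interpolation argument. In addition, Lemma \ref{lem:drain} develops the idea of Lemma 4 in \cite{Garber20}, a rank test that does not involve the step size, for iterates of arbitrary rank.

\section{Analysis}

All the lower bounds compare two estimates of the threshold that the projection subtracts from the eigenvalues. If the iterate has a large kernel, the threshold is at least the typical eigenvalue of the mini-batch noise (Lemmas \ref{lem:mu}--\ref{lem:noise}). On average over time, it is at most the shrinkage of the solution (Lemma \ref{lem:avg}). For Theorem \ref{thm:finiteT} we replace the second estimate by a potential argument that works at the scale of the step size (Lemma \ref{lem:pot}).

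Let $\B^\circ:=\B-\frac{\trace\B}{n}\I$ denote the traceless part of $\B$. All projectors are orthogonal, and $\B|_\Q$ is the compression of $\B$ to the range of a projector $\Q$. Consider one step from $\X\in\tau\mS_n$ with step size $\eta$ and mini-batch gradient $\grad$, and put $\G:=\grad^\circ$. By Lemma \ref{lem:proj}, adding a multiple of $\I$ does not change a projection. Hence the next iterate is
\begin{equation}\label{eq:step}
\X_+=[\X-\eta(\G+\mu\I)]_+=\X-\eta(\G+\mu\I-\Z),\qquad\Z\succeq0,\quad\Z\X_+=0,
\end{equation}
for a scalar $\mu$. Expectations involving a single step are taken with $\X$ fixed. A subscript $t$ refers to the step from $\X_t$.

\begin{lemma}\label{lem:mu}
Let $\Q$ be the projector onto the kernel of $\X$. Then
\begin{equation}\label{eq:nu}
\mu\geq\nu:=\frac1n\trace[\Q\G\Q]_+=\frac{\Vert\Q\G\Q\Vert_*+\Q\bullet\G}{2n}\geq0 .
\end{equation}
Also, $\mu\trace\F\geq-\F\bullet\G$ for every projector $\F$ whose range contains that of $\X$.
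\end{lemma}

\begin{proof}
Taking traces in \eqref{eq:step} gives $n\mu=\trace\Z\geq0$. Since $\Q\X\Q=0$ and $\X_+\succeq0$, it also gives $\Q\Z\Q\succeq\Q\G\Q+\mu\Q\succeq\Q\G\Q$. Let $\R$ project onto the positive eigenspace of $\Q\G\Q$. Then $n\mu\geq\R\bullet\Z\geq\R\bullet\G=n\nu$.

For the second claim, $\F\bullet\X=\tau\geq\F\bullet\X_+$, and so $\F\bullet(\G+\mu\I)\geq\F\bullet\Z\geq0$.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $\B_1,\dots,\B_L$ be independent copies of a random matrix $\B\in\mbS^n$ with $0<\E\Vert\B\Vert_F^4<\infty$. Independently, let $\omega_1,\dots,\omega_L$ be i.i.d.\ standard Gaussians or i.i.d.\ random signs. Then
\[
\frac1L\,\E\Big\Vert\sum_{l=1}^L\omega_l\B_l\Big\Vert_*\geq\frac{(\E\Vert\B\Vert_F^2)^{3/2}}{\sqrt{3\big(\E\Vert\B\Vert_F^4+L\Vert\E[\B^2]\Vert_F^2\big)}} .
\]
\end{lemma}

\begin{proof}
Let $\S$ be the sum. Then $\E\trace\S^2=L\,\E\Vert\B\Vert_F^2$. In $\E\trace\S^4$ only terms with paired indices survive. Using $\E\omega_l^4\leq3$ and $\trace(\B_l\B_k\B_l\B_k)\leq\trace(\B_l^2\B_k^2)$, we get
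\[
\E\trace\S^4\leq3L\,\E\Vert\B\Vert_F^4+3L^2\Vert\E[\B^2]\Vert_F^2 .
\]
The claim follows from H\"older's inequality $\E\trace\S^2\leq(\E\Vert\S\Vert_*)^{2/3}(\E\trace\S^4)^{1/3}$.
\end{proof}

\begin{lemma}\label{lem:noise}
In the streaming setting under Assumption \ref{ass:iso}, suppose that the kernel of $\X$ has dimension $q\geq\alpha n\geq2$, and let $\Q$ project onto it. Then $\frac1n\E\Vert\Q\G\Q\Vert_*\geq\alpha^3s_L/(5\sqrt K)$.
\end{lemma}

\begin{proof}
Let $\B:=\Q\A^\circ\Q$. We have $\Q\G\Q=\U-\frac\sigma L\sum_l\xi_l\B_l$, where $\U$ depends only on the measurement matrices in the batch. Flipping the signs of all $\xi_l$ preserves the distribution, so the triangle inequality gives
\[
\E\Vert\Q\G\Q\Vert_*\geq\frac\sigma L\,\E\Big\Vert\sum_l\xi_l\B_l\Big\Vert_* .
\]
We bound the three moments in Lemma \ref{lem:moment}. The traceless matrices $\Y=\Q\Y\Q$ form a space of dimension $q(q+1)/2-1\geq q^2/2$, and $\B\bullet\Y=\A\bullet\Y$ on this space. Hence $\E\Vert\B\Vert_F^2\geq\alpha^2n^2/2$. Next, $\E\Vert\B\Vert_F^4\leq\E\Vert\A\Vert_F^4\leq Kn^4$.

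Finally, the squares of the elements of any orthonormal basis of $\mbS^n$ sum to $\frac{n+1}2\I$. Expanding $\A$ in a basis that contains $\I/\sqrt n$ gives
\begin{equation}\label{eq:Asq}
\E[(\A^\circ)^2]=\Big(\frac{n+1}2-\frac1n\Big)\I\preceq n\I .
\end{equation}
Since $0\preceq\B^2\preceq\Q(\A^\circ)^2\Q$, we obtain $\Vert\E[\B^2]\Vert_F^2\leq n^3$. Therefore
\[
\frac1n\E\Vert\Q\G\Q\Vert_*\geq\frac\sigma n\cdot\frac{(\alpha^2n^2/2)^{3/2}}{\sqrt{3Kn^3(n+L)}}=\frac{\alpha^3s_L}{\sqrt{24K}} .\qedhere
\]
\end{proof}

We now bound the threshold from above. Define $\gamma(\X):=\lambda_1(-\nabla f(\X)^\circ)\geq0$. For a least-squares objective the fitted values, and hence the gradient, are constant on the set $\mX^*$ of minimizers. Let $\gamma^*$ be the value of $\gamma$ there.

\begin{lemma}\label{lem:avg}
In either setting, under a convergent tuning, the distance from $\bar\X$ to $\mX^*$ tends to zero in probability. Moreover, let $\mathcal N$ be the set of feasible matrices of rank at most $k$ in some neighborhood of $\mX^*$, and let $\ell>0$.
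\begin{enumerate}
\item If $\E\mu\geq\ell$ for all $\X\in\mathcal N$, then $p(k)\,\ell\leq\gamma^*$.
\item If $\frac1n\E\Vert\Q\G\Q\Vert_*\geq\ell$ for all $\X\in\mathcal N$, with $\Q$ as in Lemma \ref{lem:mu}, then $p(k)\,\ell\leq3\gamma^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G^2<\infty$ bound $\E\Vert\grad\Vert_F^2$ on $\tau\mS_n$, and run one extra step so that $\mu_T$ is defined. The standard analysis of SGD \cite{Bubeck15} gives $\E f(\bar\X)-\min_{\tau\mS_n}f\leq\tau^2/(\eta T)+\eta G^2/2\to0$. The first statement follows by compactness. In particular, $\E\gamma(\bar\X)\to\gamma^*$.

By \eqref{eq:step},
\[
\Vert\X_t-\eta\G_t\Vert_F^2=\Vert\X_{t+1}+\eta(\mu_t\I-\Z_t)\Vert_F^2\geq\Vert\X_{t+1}\Vert_F^2+2\eta\tau\mu_t .
\]
Expand the left side, use $\E[-\X_t\bullet\G_t\,|\,\X_t]\leq\tau\gamma(\X_t)$, and sum over $t$. This yields
\[
\frac1T\sum_{t=1}^T\E\mu_t\leq\E\gamma(\bar\X)+\frac\tau{2\eta T}+\frac{\eta G^2}{2\tau}\longrightarrow\gamma^* .
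\]
Since $\mu_t\geq0$, under the hypothesis of part 1 the left side is at least $\ell\Pr(\bar\X\in\mathcal N)$, whose limit superior is $\ell\,p(k)$.

For part 2, note that $\E[\Q\bullet\G]\geq-n\gamma(\X)$. By \eqref{eq:nu}, the non-negative quantity $2\E\mu+\gamma(\X)$ is then at least $\ell$ on $\mathcal N$. Its expected time average has limit superior at most $3\gamma^*$, and we conclude in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemmas \ref{lem:noise} and \ref{lem:avg} give $\gamma^*\geq p\alpha^3s_L/(15\sqrt K)>0$. The minimizer is the projection of $\M$, so $\X^*=[\M-\lambda\I]_+$ for some $\lambda$, and $-\nabla f(\X^*)=\M-\X^*$. If $\lambda\leq0$, this matrix equals $\lambda\I$ and $\gamma^*=0$, a contradiction. Hence $\lambda>0$, and $\M-\X^*$ has eigenvalues $\min\{\lambda_i(\M),\lambda\}\in[0,\lambda]$. It follows that $\lambda\geq\gamma^*$. The error bound holds because $\X^*$ is the feasible point closest to $\M$.
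\end{proof}

Lemma \ref{lem:avg} says nothing when $\eta T$ is small. To cover that case we measure the mass held by the small eigenvalues in units of the step size. A large threshold keeps moving mass from the large eigenvalues to the small ones, which can hold only a bounded amount.

\begin{lemma}\label{lem:pot}
Suppose that the step sizes are non-increasing, and fix $a>0$. Let $b_t:=\min\{a\eta_t,\theta\}$, $h_t(x):=\min\{1,x/b_t\}$ and $\H_t:=h_t(\X_t)$, where $h_t$ acts on the eigenvalues. Then every run of Algorithm \ref{alg:sgd} satisfies
\[
\sum_{t<T}\H_t\bullet(\G_t+\nu_t\I)\leq\frac{na}2+\frac{\sqrt2}a\sum_{t<T}\Vert\G_t\Vert_F^2+\frac{\sqrt2}\theta\sum_{t<T}\Vert\G_t\Vert_F\Vert\X_{t+1}-\X_t\Vert_F .
\]
\end{lemma}

\begin{proof}
Let $\phi(x)=x-x^2/2$ for $x\leq1$ and $\phi(x)=1/2$ for $x>1$. Set $\eta_T:=\eta_{T-1}$, and for $\X\succeq0$ define
\[
\Phi_t(\X):=\frac{b_t}{\eta_t}\trace\phi(\X/b_t).
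\]
Both $b_t/\eta_t=\min\{a,\theta/\eta_t\}$ and $1/b_t$ are non-decreasing in $t$, so $0\leq\Phi_t\leq\Phi_{t+1}\leq na/2$. Hence
\begin{equation}\label{eq:tele}
\sum_{t<T}\big(\Phi_t(\X_{t+1})-\Phi_t(\X_t)\big)\leq\Phi_T(\X_T)-\Phi_1(\X_1)\leq na/2 .
\end{equation}
The function $\Phi_t$ is concave, with gradient $(\I-h_t(\X))/\eta_t$. Writing $\H_t':=h_t(\X_{t+1})$, we get
\begin{align*}
\Phi_t(\X_{t+1})-\Phi_t(\X_t)&\geq(\I-\H_t')\bullet(\X_{t+1}-\X_t)/\eta_t\\
&\underset{(a)}{=}\H_t'\bullet(\G_t+\mu_t\I)\underset{(b)}{\geq}\H_t'\bullet(\G_t+\nu_t\I)\\
&\underset{(c)}{\geq}\H_t\bullet(\G_t+\nu_t\I)-\frac{\sqrt2}{b_t}\Vert\G_t\Vert_F\Vert\X_{t+1}-\X_t\Vert_F .
\end{align*}
Here (a) uses \eqref{eq:step}, the equality of the traces, and $\H_t'\Z_t=0$. Step (b) is Lemma \ref{lem:mu}. Step (c) uses two bounds. First, $\Vert\H_t'-\H_t\Vert_F\leq\Vert\X_{t+1}-\X_t\Vert_F/b_t$, since a Lipschitz function keeps its constant in Frobenius norm when applied to symmetric matrices. Second, $\Vert\G_t+\nu_t\I\Vert_F^2=\Vert\G_t\Vert_F^2+n\nu_t^2\leq2\Vert\G_t\Vert_F^2$.

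To finish, sum over $t$ and use \eqref{eq:tele}, $1/b_t\leq1/(a\eta_t)+1/\theta$, and $\Vert\X_{t+1}-\X_t\Vert_F\leq\eta_t\Vert\G_t\Vert_F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finiteT}]
Let $\D_t:=\X_t-\M$ and $\mE^2:=\frac1T\sum_{t\leq T}\E\Vert\D_t\Vert_F^2$. Suppose for contradiction that $\mE<ce_L$, where $c\leq1$. Since $e_L\leq\min\{\sigma,G_L\}$, Assumption \ref{ass:iso} gives
\[
\frac1T\sum_{t<T}\E\Vert\G_t\Vert_F^2\leq\mE^2+\frac{Kn^2\mE^2+n^2\sigma^2}L\leq3KG_L^2=:G^2 .
\]

We need two deterministic bounds on $\H_t$. Let $1\geq w_1\geq\dots\geq w_n\geq0$ be its eigenvalues, and let $z_i:=\lambda_i(\X_t)-\lambda_i(\M)$. The Hoffman--Wielandt inequality gives $\sum_iz_i^2\leq\Vert\D_t\Vert_F^2$. By von Neumann's trace inequality,
\[
\H_t\bullet\D_t^\circ\geq\sum_iw_iz_i-\frac1n\sum_iw_i\sum_jz_j=\frac1n\sum_{i<j}(w_i-w_j)(z_i-z_j).
\]
The summands with $i>r$ are non-negative, and each of the others is at least $-|z_i|-|z_j|$. Also, $b_t\leq\theta$ implies $w_i\geq1-|z_i|/\theta$ for $i\leq r$. By Cauchy--Schwarz,
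\begin{equation}\label{eq:H}
\H_t\bullet\D_t^\circ\geq-2\sqrt r\,\Vert\D_t\Vert_F,\qquad\trace\H_t\geq r-\sqrt r\,\Vert\D_t\Vert_F/\theta .
\end{equation}

Put $c_1:=\alpha^3/(20\sqrt K)$. Call $t<T$ \textit{good} if $\rank(\X_t)\leq(1-\alpha)n$ and $\Vert\D_t\Vert_F\leq c_1e_L$. By Markov's inequality, the expected number of good indices is at least $(\alpha-c^2/c_1^2)T-1$. This is at least $\alpha T/2$ for small $c$, because $T\geq1/c$. At a good index $\trace\H_t\geq r/2$, and \eqref{eq:nu} and Lemma \ref{lem:noise} give
\[
\E[\nu_t\,|\,\X_t]\geq2c_1s_L-\frac{\Vert\D_t\Vert_F}{2\sqrt n}\geq\frac{c_1e_L}{\sqrt r}.
\]
At every other index, $\nu_t\trace\H_t\geq0$.

Now take expectations in Lemma \ref{lem:pot} with $a=G\sqrt{T/n}$, and divide by $T$. On the left use $\E[\G_t\,|\,\X_t]=\D_t^\circ$ and \eqref{eq:H}. On the right bound $\Vert\X_{t+1}-\X_t\Vert_F$ by either $\eta_1\Vert\G_t\Vert_F$ or $\Vert\D_t\Vert_F+\Vert\D_{t+1}\Vert_F$. We obtain
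\[
\frac{\alpha c_1}4\sqrt r\,e_L\leq2\sqrt r\,\mE+2G\sqrt{\frac nT}+\frac{\sqrt2}\theta\min\{\eta_1G^2,\,2G\mE\}.
\]
The condition on $T$ says exactly that $nG_L^2/T\leq c\,re_L^2$. With \eqref{eq:cap} and $\mE<ce_L$, the right side is therefore $O(K\sqrt c)\cdot\sqrt r\,e_L$. This is a contradiction when $c$ is small enough in terms of $\alpha$ and $K$.
\end{proof}

In the finite-sum setting the kernel of an iterate depends on the data, so Lemma \ref{lem:noise} must be replaced by a bound that is uniform over kernels. The following properties of the data suffice. They are verified in the appendix.

\begin{lemma}\label{lem:data}
Under the hypotheses of Theorem \ref{thm:data}, there is a universal $C_1$ such that with probability at least $0.9$:
\begin{enumerate}
\item at least $3m/4$ indices satisfy $|\xi_i|\geq1/5$ and $n/2\leq\Vert\A_i^\circ\Vert_F\leq n$;
\item $\S:=\frac1m\sum_i(\A_i^\circ)^2$ satisfies $\Vert\S\Vert_F\leq C_1n^{3/2}$;
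\item $\Vert\M\Vert_m\leq C_1/\sqrt r$ and $\Vert\I/n\Vert_m\leq C_1/\sqrt r$;
\item $\N:=\frac\sigma m\sum_i\xi_i\A_i$ satisfies $\Vert\N\Vert\leq C_1\sigma\sqrt{n/m}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:data}]
Fix data as in Lemma \ref{lem:data} and let $c_0:=(64C_1)^{-2}$. All expectations are over the mini-batch.

\textit{Step 1: noise on the kernel.} Let $\X$ be feasible with $\rank(\X)\leq c_0n$ and $\Vert\X-\M\Vert_m\leq\sigma/20$. Let $\P$ project onto its range, and put $\Q=\I-\P$. At most $m/4$ indices have $|\A_i\bullet(\X-\M)|>\sigma/10$. Since
\[
\frac1m\sum_i\Vert\P\A_i^\circ\Vert_F^2=\P\bullet\S\leq\sqrt{c_0n}\,\Vert\S\Vert_F\leq n^2/64,
\]
at most $m/4$ indices have $\Vert\P\A_i^\circ\Vert_F^2>n^2/16$. Remove both groups from the indices in item 1. This leaves a set $J$ with $|J|\geq m/4$. For $i\in J$, the residual $\rho_i:=\A_i\bullet\X-y_i$ satisfies $|\rho_i|\geq\sigma/10$, and
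\[
\Vert\Q\A_i^\circ\Q\Vert_F^2\geq\Vert\A_i^\circ\Vert_F^2-2\Vert\P\A_i^\circ\Vert_F^2\geq n^2/8 .
\]
For a uniform index $i$, let $\V:=\rho_i\Q\A_i^\circ\Q$ and $\B:=\mathbf 1[i\in J]\,\Q\A_i^\circ\Q$. Then $\E\Vert\B\Vert_F^2\geq n^2/32$ and $\E\Vert\B\Vert_F^4\leq n^4$. Also $0\preceq\E[\B^2]\preceq\Q\S\Q$, so $\Vert\E[\B^2]\Vert_F^2\leq C_1^2n^3$.

Let $(\V_l,\B_l)$ be the copies given by the batch, so that $\Q\G\Q=\frac1L\sum_l\V_l$. For $I\subseteq\{1,\dots,L\}$, Jensen's inequality gives
\[
\E\Big\Vert\sum_{l\in I}\V_l\Big\Vert_*\leq\E\Big\Vert\sum_{l\in I}\V_l+|I^c|\,\E\V\Big\Vert_*+|I^c|\,\Vert\E\V\Vert_*\leq\Big(1+\frac{|I^c|}L\Big)\E\Big\Vert\sum_{l=1}^L\V_l\Big\Vert_* .
\]
Adding this bound for $I$ and $I^c$ shows that $\E\Vert\sum_l\omega_l\V_l\Vert_*\leq3\E\Vert\sum_l\V_l\Vert_*$ for independent random signs $\omega_l$. Each $\frac\sigma{10}\B_l$ equals $\V_l$ times a scalar in $[-1,1]$. By the contraction principle \cite{Vershynin18}, such scalars cannot increase the expected norm of a sum with random signs. Lemma \ref{lem:moment} now gives, for a universal $c_2>0$,
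\begin{equation}\label{eq:datanoise}
\frac1n\E\Vert\Q\G\Q\Vert_*\geq\frac\sigma{30nL}\,\E\Big\Vert\sum_l\omega_l\B_l\Big\Vert_*\geq c_2s_L .
\end{equation}

\textit{Step 2: the in-sample error.} Let $\D:=\X^*-\M$ and suppose that $\tau\geq1/2$. We claim that
\begin{equation}\label{eq:insample}
p(c_0n)\,e_L=O\big(\Vert\D\Vert_m+\sigma\sqrt{nr/m}\big).
\end{equation}
If $\Vert\D\Vert_m\geq\sigma/20$, this follows from $e_L\leq\sigma$. Otherwise \eqref{eq:datanoise} applies to all feasible matrices of rank at most $c_0n$ near $\mX^*$, and Lemma \ref{lem:avg} gives $c_2\,p(c_0n)\,s_L\leq3\gamma^*$.

Up to an additive constant, $f(\X)=\frac12\Vert\X-\M\Vert_m^2-\N\bullet\X$. By optimality, $\nabla f(\X^*)\bullet\X^*=\tau\lambda_n(\nabla f(\X^*))$. With $\langle\cdot,\cdot\rangle_m$ the bilinear form of $\Vert\cdot\Vert_m$, we therefore have
\begin{align*}
\gamma^*&=\nabla f(\X^*)\bullet(\I/n-\X^*/\tau)\\
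&=\langle\D,\I/n-\M/\tau\rangle_m-\Vert\D\Vert_m^2/\tau-\N\bullet(\I/n-\X^*/\tau)\leq\frac{3C_1}{\sqrt r}\Vert\D\Vert_m+2\Vert\N\Vert .
\end{align*}
Since $e_L\leq\sqrt r\,s_L$, this proves \eqref{eq:insample}. In particular, the theorem holds for $\tau>1$.

\textit{Step 3: the Frobenius error.} Let $\tau\leq1$. The matrix $\D$ has at most $r$ negative eigenvalues, so $1-\tau=-\trace\D\leq\sqrt r\Vert\D\Vert_F$. If $\tau<1/2$, then $\Vert\D\Vert_F\geq1/(2\sqrt r)\geq\sigma/3\geq e_L/3$, and the theorem is trivial.

Otherwise let $\Y:=\X^*-\tau\M=\D+(1-\tau)\M$. It is traceless and has at most $r$ negative eigenvalues, so $\Vert\Y\Vert_*\leq2\sqrt r\Vert\Y\Vert_F\leq5\sqrt r\Vert\D\Vert_F$. From $f(\X^*)\leq f(\tau\M)$ we get
\[
\Vert\D\Vert_m^2\leq(1-\tau)^2\Vert\M\Vert_m^2+2\N\bullet\Y\leq C_1^2\Vert\D\Vert_F^2+10\sqrt r\,\Vert\N\Vert\,\Vert\D\Vert_F .
\]
Thus $\Vert\D\Vert_m=O(\Vert\D\Vert_F+\sigma\sqrt{nr/m})$, and \eqref{eq:insample} completes the proof.
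\end{proof}

The positive half of Theorem \ref{thm:sharp} allows any initialization, so we must show that excess rank disappears. Let $\tail(\X):=\sum_{i>r}\lambda_i(\X)$.

\begin{lemma}\label{lem:drain}
Let $\P$ project onto $r<n$ leading eigenvectors of $\X$, and let
\[
\kappa:=\lambda_{\min}(\grad|_{\I-\P})-\frac1r\,\P\bullet\grad .
\]
Then for all $\eta>0$ and $\kappa_0>0$,
\[
\frac{\kappa_0}2\,\mathbf 1[\rank(\X_+)>r]\leq\frac{\tail(\X)-\tail(\X_+)}\eta+r[\kappa_0-\kappa]_+ .
\]
\end{lemma}

\begin{proof}
Let $u:=-\P\bullet\G/r$ and $w:=-\lambda_{\min}(\G|_{\I-\P})$, so that $\kappa=u-w$. Let $\Delta:=(\tail(\X)-\tail(\X_+))/\eta$. We have $\tail(\X)=\tau-\P\bullet\X$ and $\tail(\X_+)\leq\tau-\P\bullet\X_+$. Hence \eqref{eq:step} gives
\[
\Delta\geq r(u-\mu).
\]
By Cauchy interlacing and Weyl's inequality, $\lambda_{r+i}(\X-\eta\G)\leq\lambda_{r+i}(\X)+\eta w$ for $i\geq1$. So $\lambda_{r+i}(\X_+)\leq[\lambda_{r+i}(\X)-\eta(\mu-w)]_+$, and
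\[
\Delta\geq(\mu-w)\,\mathbf 1[\rank(\X_+)>r]\qquad\text{whenever }\mu\geq w .
\]
If $\kappa\geq0$, one of $u-\mu$ and $\mu-w$ is at least $\kappa/2$, so $\Delta\geq\frac\kappa2\mathbf 1[\rank(\X_+)>r]$. If $\kappa<0$, then either $\mu\geq w$ or $u-\mu>\kappa$, so $\Delta\geq r\kappa$. The claim follows in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We first identify the law of the mini-batch gradient at a feasible $\X$. Let $\D:=\X-\M\neq0$ and $v:=\sigma^2+\Vert\D\Vert_F^2$. Then $v\geq\sigma^2+r\delta^2=\delta^2L_c/(2n)$, with equality at $\X^*$. The residual $\rho=\A\bullet\D-\sigma\xi$ is $N(0,v)$. The matrix $\A-\rho\D/v$ is Gaussian, is independent of $\rho$, and has covariance $\mathrm{Id}-\D\otimes\D/v$. Conditioning on the $L$ residuals, we may therefore write
\begin{equation}\label{eq:law}
\grad=\chi^2\D+\chi\sqrt{v/L}\;\W',\qquad\W':=\W-\Big(1-\frac\sigma{\sqrt v}\Big)\frac{\W\bullet\D}{\Vert\D\Vert_F^2}\D .
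\end{equation}
Here $\W$ is standard Gaussian in $\mbS^n$, the variable $\chi\geq0$ is independent of $\W$, and $L\chi^2$ is chi-squared with $L$ degrees of freedom. Note that $\E\Vert\W-\W'\Vert_F\leq1$. H\"older's inequality gives $\E\chi\geq(\E\chi^4)^{-1/2}=\sqrt{L/(L+2)}$.

We use two standard facts on a standard Gaussian matrix in $\mbS^q$. Its largest eigenvalue has mean at most $\sqrt{2q}$, by the Sudakov--Fernique inequality \cite{Vershynin18}. Its spectral distribution, scaled by $1/\sqrt{2q}$, converges to the semicircle law on $[-1,1]$ \cite{AGZ10}. So if $q\to\infty$ and $j/q\to0$, the average of its $j$ largest eigenvalues is at least $(1-o(1))\sqrt{2q}$ in probability. The same holds in expectation, because this average is never below the average of all eigenvalues.

\textit{Part 1.} Here $o(1)$ refers to $c\to0$, which forces $n\geq1/c\to\infty$. Let $\X$ have rank $k\leq cn$ and satisfy $\Vert\D\Vert_F\leq2\sqrt r\,\delta$, as holds near $\X^*$. Let $\P$ project onto its range, and put $j:=\lceil\sqrt c\,n\rceil$. Let $\R$ project onto the $j$ leading eigenvectors of $-\W|_{\I-\P}$, and set $\F:=\P+\R$. Since $\P\bullet\W$ and $\trace\W$ have mean zero,
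\[
\E[-\F^\circ\bullet\W]=\E[-\R\bullet\W]\geq(1-o(1))\,j\sqrt{2n}.
\]
Lemma \ref{lem:mu} gives $(k+j)\mu\geq-\F^\circ\bullet\grad$. Using \eqref{eq:law}, $\Vert\F^\circ\Vert_F\leq\sqrt{k+j}$ and $k/j\leq\sqrt c$, we get
\[
\E\mu\geq\sqrt{\frac v{L+2}}\Big((1-o(1))\sqrt{2n}-1\Big)-\frac{\Vert\D\Vert_F}{\sqrt j}\geq(1-o(1))\,\delta\sqrt{\frac{L_c}{L+2}}-2c^{1/4}\delta .
\]
As $L_c\geq2n$, we have $(L+2)/L_c\leq1-\epsilon+1/n$. Hence $\E\mu\geq(1+\epsilon/3)\delta$ for small $c$. On the other hand, $\nabla f(\X^*)=-\delta\P_\M$ gives $\gamma^*\leq\delta$. Lemma \ref{lem:avg} yields $p(cn)\leq(1+\epsilon/3)^{-1}\leq1-\epsilon/4$.

\textit{Part 2.} Let $\kappa_0:=\epsilon\delta/10$ and $\Psi(\X):=\E[\kappa_0-\kappa]_+$. Averaging Lemma \ref{lem:drain} over the run gives
\[
\Pr(\rank(\bar\X)>r)\leq\frac1T+\frac{2\tau}{\kappa_0\eta T}+\frac{2r}{\kappa_0}\E\Psi(\bar\X).
\]
The function $\Psi$ is bounded on $\tau\mS_n$. It is continuous at $\X^*$, because $\lambda_r(\X^*)>0=\lambda_{r+1}(\X^*)$. By Lemma \ref{lem:avg}, $\bar\X\to\X^*$ in probability, which also implies $\Pr(\rank(\bar\X)<r)\to0$. Thus
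\begin{equation}\label{eq:psi}
\limsup_{T\to\infty}\Pr(\rank(\bar\X)\neq r)\leq2r\Psi(\X^*)/\kappa_0 .
\end{equation}

At $\X^*$ we have $\P=\P_\M$ and $\D=-\delta\P$. By \eqref{eq:law},
\[
\kappa=\delta\chi^2-\chi\sqrt{v/L}\;\zeta,\qquad\zeta:=\lambda_1(-\W|_{\I-\P})+\P\bullet\W'/r .
\]
The hypothesis on $L$ gives $\sqrt{v/L}\leq(1-\epsilon/4)\delta/\sqrt{2n}$ and $L\geq2n$. The variable $\zeta$ is a $2$-Lipschitz function of $\W$ with mean at most $\sqrt{2n}$. By Gaussian concentration there is $c'=c'(\epsilon)>0$ such that, outside an event of probability $O(e^{-c'n})$,
\[
\chi\geq1-\epsilon/16\qquad\text{and}\qquad\zeta\leq(1+\epsilon/16)\sqrt{2n}.
\]
These bounds imply $\kappa\geq\delta\chi\epsilon/8\geq\kappa_0$. We always have $[\kappa_0-\kappa]_+\leq\delta(1+\chi[\zeta]_+/\sqrt{2n})$, which has second moment $O(\delta^2)$. By Cauchy--Schwarz, $\Psi(\X^*)=O(\delta e^{-c'n/2})$. The right side of \eqref{eq:psi} is then $O(\epsilon^{-1}ne^{-c'n/2})$. For small enough $c$, this is at most $e^{-cn}$ for all $n\geq1/c$.
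\end{proof}

\section{Discussion}

The guarantee of \cite{Garber20} concerns optimization error, and it is fully consistent with our bounds. Our results describe which relaxations such a guarantee can cover. In noisy recovery, they are those whose bias is at least the statistical error of one mini-batch. Tolerating a larger SVD rank, or a constant fraction of expensive steps, changes only the constant, and so does a better initialization.

The proofs use two features of Algorithm \ref{alg:sgd}: the projection is exact, and it is applied after a step along a single fresh batch. They do not cover methods that truncate the projection even when this changes its value. Nor do they cover methods that carry gradient information between iterations, such as dual averaging \cite{Xiao10,DuchiRuan21}, variance reduction \cite{Poon18} or normal-map methods \cite{Qiu23}. Our results suggest that one of these departures is needed to combine small batches, low rank and full accuracy.

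Two questions remain open. We proved a matching upper bound only for streaming sensing, and the exact thresholds for completion and phase retrieval may differ. It would also be interesting to determine the limiting value of $\rank(\bar\X)/n$ as a function of $L/L_c<1$.

\begin{thebibliography}{99}\small
\bibitem{AGZ10} G.~W. Anderson, A.~Guionnet and O.~Zeitouni. \textit{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem{Arora13} R.~Arora, A.~Cotter and N.~Srebro. Stochastic optimization of PCA with capped MSG. \textit{NeurIPS}, 2013.
\bibitem{AroraMarinov19} R.~Arora and T.~V. Marinov. Efficient convex relaxations for streaming PCA. \textit{NeurIPS}, 2019.
\bibitem{BvH16} A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \textit{Annals of Probability}, 44(4), 2016.
\bibitem{Bellec18} P.~C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
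\bibitem{Bubeck15} S.~Bubeck. Convex optimization: algorithms and complexity. \textit{Foundations and Trends in Machine Learning}, 8(3--4), 2015.
\bibitem{CandesPlan11} E.~J. Cand\`es and Y.~Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \textit{IEEE Transactions on Information Theory}, 57(4), 2011.
\bibitem{Chen20} Y.~Chen, Y.~Chi, J.~Fan, C.~Ma and Y.~Yan. Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization. \textit{SIAM Journal on Optimization}, 30(4), 2020.
\bibitem{DuchiRuan21} J.~C. Duchi and F.~Ruan. Asymptotic optimality in stochastic optimization. \textit{Annals of Statistics}, 49(1), 2021.
\bibitem{Garber19} D.~Garber. On the convergence of projected-gradient methods with low-rank projections for smooth convex minimization over trace-norm balls and related problems. arXiv:1902.01644.
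\bibitem{Garber20} D.~Garber. On the convergence of stochastic gradient descent with low-rank projections for convex low-rank matrix problems. \textit{COLT}, 2020. arXiv:2001.11668.
\bibitem{GarberKaplan20} D.~Garber and A.~Kaplan. On the efficient implementation of the matrix exponentiated gradient algorithm for low-rank matrix optimization. arXiv:2012.10469.
\bibitem{Lindley52} D.~V. Lindley. The theory of queues with a single server. \textit{Proceedings of the Cambridge Philosophical Society}, 48(2), 1952.
\bibitem{McRae24} A.~D. McRae. Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv:2404.12828.
\bibitem{Poon18} C.~Poon, J.~Liang and C.-B. Sch\"onlieb. Local convergence properties of SAGA/Prox-SVRG and acceleration. \textit{ICML}, 2018.
\bibitem{QinLiang25} Z.~Qin and J.~Liang. Partial smoothness, subdifferentials and set-valued operators. arXiv:2501.15540.
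\bibitem{Qiu23} J.~Qiu, L.~Jiang and A.~Milzarek. A normal map-based proximal stochastic gradient method: convergence and identification properties. arXiv:2305.05828.
\bibitem{Vershynin18} R.~Vershynin. \textit{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Xiao10} L.~Xiao. Dual averaging methods for regularized stochastic learning and online optimization. \textit{Journal of Machine Learning Research}, 11, 2010.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:data}}

\begin{proof}
We show that each item fails with probability at most $1/40$ once $n$ and $C_1$ exceed universal constants.

\textit{Item 1.} For sensing, $\Vert\A^\circ\Vert_F^2$ is chi-squared with $d-1$ degrees of freedom. For completion it equals $d$ or $d(1-1/n)$. For phase retrieval it equals $\Vert\a\Vert_2^4(1-1/n)/2$. In each case $\Vert\A^\circ\Vert_F/n\to1/\sqrt2$ in probability. Since $\Pr(|\xi|\geq1/5)>0.84$, for large $n$ each index qualifies independently with probability at least $0.8$. Chebyshev's inequality gives the claim.

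\textit{Items 2 and 3.} By \eqref{eq:Asq}, $\E\Vert\S\Vert_F^2\leq n^3+Kn^4/m\leq(K+1)n^3$. Also $\E\Vert\M\Vert_m^2=\Vert\M\Vert_F^2\leq2/r$ and $\E\Vert\I/n\Vert_m^2=1/n\leq1/r$. Both items follow from Markov's inequality.

\textit{Item 4.} We must show that $\Y:=\sum_i\xi_i\A_i$ has spectral norm $O(\sqrt{mn})$. Write $\boldsymbol\xi=(\xi_1,\dots,\xi_m)$. With probability tending to one, $\Vert\boldsymbol\xi\Vert_2\leq2\sqrt m$ and $\Vert\boldsymbol\xi\Vert_\infty\leq2\sqrt{\log m}$.

For sensing, given $\boldsymbol\xi$, the matrix $\Y$ is $\Vert\boldsymbol\xi\Vert_2$ times a standard Gaussian matrix. The latter has expected norm $O(\sqrt n)$, and Markov's inequality applies.

For phase retrieval, condition on $\boldsymbol\xi$ and fix a unit vector $\u$. Bernstein's inequality \cite{Vershynin18} shows that with probability at least $1-2e^{-3n}$,
\[
\Big|\sum_i\xi_i\big((\a_i^\top\u)^2-1\big)\Big|=O\big(\Vert\boldsymbol\xi\Vert_2\sqrt n+\Vert\boldsymbol\xi\Vert_\infty n\big).
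\]
A union bound over a $1/4$-net of the sphere with at most $9^n$ points gives $\Vert\Y\Vert=O(\sqrt{mn}+n\sqrt{\log m})$. This is $O(\sqrt{mn})$ because $m\geq n\log^2n$.

For completion, condition on the sampled positions, and let $m_{jk}$ count the samples of position $\{j,k\}$. Then $\Y$ is symmetric, and its entries on and above the diagonal are independent centered Gaussians with variances $b_{jk}^2\leq n^2m_{jk}$. For such matrices, Theorem 1.1 of \cite{BvH16} states that
\[
\E\Vert\Y\Vert=O\Big(\max_j\Big(\sum_kb_{jk}^2\Big)^{1/2}+\max_{j,k}|b_{jk}|\sqrt{\log n}\Big).
\]
By Chernoff's bound, with probability tending to one, $\max_j\sum_km_{jk}=O(m/n)$ and $\max_{j,k}m_{jk}=O(m/n^2+\log n)$. On this event $\E\Vert\Y\Vert=O(\sqrt{mn}+\sqrt{m\log n}+n\log n)=O(\sqrt{mn})$. Markov's inequality finishes the proof.
\end{proof}

\end{document}
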